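\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Ex{\mathsf{E}}
\def\Sph{\mathcal{S}}
\def\dd{\mathrm{d}}
\def\ha{\widehat{a^*}}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the three asymptotic regimes\\
for random quantisers on a sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measure on $\RR^d$ that concentrates near the unit sphere can be quantised by
$n$ independent points, uniform on a sphere of radius $a$. Pronzato and
Zhigljavsky showed that, as $d\to\infty$, the radius minimising an extreme-value
approximation of the expected distortion of order $s$ tends to $0$,
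$\sqrt{1-1/\lambda^2}$ or $1$, according as $n$ grows sub-exponentially, like
$\lambda^d$, or super-exponentially. We give a short, self-contained proof. All
estimates of the incomplete beta function are replaced by one observation: the
odds of the relevant beta distribution are the $p$-th power of a ratio of two
$L_p$-norms, and each norm tends to a maximum. A single argument covers the
three regimes, every $s>0$, and the exact distortion as well as its
approximation.
\end{abstract}

{\bf keywords:} quantisation, distortion, random quantiser, optimal radius,
beta distribution, Laplace's principle

\section{Introduction}\label{S:intro}

Let $U$ have distribution $\mu$ on $\RR^d$ and let $s>0$. The
$(\mu,s)$-distortion of a set $\{\mathbf{x}_1,\ldots,\mathbf{x}_n\}$ is the mean
of $\min_i\|U-\mathbf{x}_i\|^s$. Zador's theorem \cite{Zador82} describes its
minimum as $n\to\infty$, but is informative only when $n^{1/d}$ is large. For
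high dimensions, Pronzato and Zhigljavsky \cite{PZa} propose to draw the points
at random on a sphere and to optimise the radius of that sphere. Their main
asymptotic result \cite[Prop.~4.2]{PZa} concerns the radius $\ha$ that minimises
an extreme-value approximation of the expected distortion. It assumes that
$\mu=\mu_d$ is spherically symmetric and, after rescaling, satisfies
\begin{equation}\label{concentration}
\mu\{\,|\,\|U\|-1|\geq\epsilon\}\leq 2\exp(-c\,d\,\epsilon^2)
\quad\mbox{for all }\epsilon>0\,,
\end{equation}
with $c>0$ independent of $d$. It states that, when $d\to\infty$ and $n=n(d)$,
\begin{equation}\label{regimes}
\ha\ \to\
\begin{cases}
1 & \mbox{if } n^{1/d}\to\infty\,,\\
\sqrt{1-1/\lambda^2} & \mbox{if } n=\lambda^d(1+o(1))\,,\ \lambda>1\,,\\
0 & \mbox{if } \log n=o(d)\,.
\end{cases}
\end{equation}
The result reappears as Theorem~4.2 of \cite{PZb}. We have not had access to the
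proof given there, and our comparisons refer to \cite{PZa}.

Most of the work in that proof goes into the limit of the $1/n$ quantile of the
Beta$(\delta,\delta)$ distribution, $\delta=(d-1)/2$; see \cite[Prop.~4.1]{PZa}.
The incomplete beta function is bounded from below directly, and from above by
monotonicity in $\delta$, rounding of $\delta$ to an integer and conversion to a
binomial sum. Both bounds are inverted, $[\delta B(\delta,\delta)]^{1/\delta}$
is expanded for large $d$, and the three regimes are examined in turn.

Our aim is to prove \eqref{regimes} without any of these steps. We work with the
odds of the beta distribution instead of its c.d.f. The normalising constant
then cancels, and what remains is a power of a ratio of two $L_p$-norms of one
fixed function. The limit of this ratio is strictly increasing on the whole unit
interval, so that no regime needs separate treatment. Fatou's lemma then gives
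the convergence of the minimisers, a step that is left implicit in \cite{PZa}.
The same lines apply to the radius $a^*$ that minimises the exact expected
distortion; see Theorem~\ref{T:main}.

The underlying geometry is classical. The best of $\lambda^d$ random directions
makes with $U$ an angle close to $\theta=\arcsin(1/\lambda)$, and the point
nearest to $U$ in that direction has norm close to $\cos\theta$. The exponential
order of the area of a spherical cap was used by Shannon \cite{Shannon59} and
Wyner \cite{Wyner67}, and random spherical codebooks with this radius are
standard in rate-distortion theory \cite{Sakrison68,Lapidoth97,ZTM}. Zhang
\cite[Th.~II.3]{Zhang17} obtained the three regimes, in a finer form, for the
largest absolute inner product with $n$ random directions. None of these results
is used below. Our two tools, Laplace's principle in the form
$\|f\|_p\to\|f\|_\infty$ and the lower-limit argument for minimisers (see, e.g.,
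\cite[Chap.~7]{DalMaso93}), are textbook ones. The representation \eqref{J} and
the appeal to uniform integrability follow \cite{PZa}, and are justified again
here.

\medskip
Section~\ref{S:distortion} puts the exact and approximate distortions in a
common form. Section~\ref{S:asymptotic} contains the proof, and
Section~\ref{S:conclusion} comments on its scope.

\medskip
Throughout, $d\geq3$, $n\geq2$, $s>0$ and $\delta=(d-1)/2$. The norm $\|\cdot\|$
is Euclidean, $\Sph_{d-1}(a)$ is the centred sphere of radius $a$ in $\RR^d$,
and $1/\infty=0$. We write $I_t(\delta,\delta)$ for the c.d.f.\ of the
Beta$(\delta,\delta)$ distribution, whose density on $[0,1]$ is proportional to
$[x(1-x)]^{\delta-1}$.

\section{Expected distortion and its extreme-value approximation}
\label{S:distortion}

\subsection{Definitions}

Put $r=\|U\|$ and assume that $\Ex\{r^s\}<\infty$. Let $Z_1,\ldots,Z_n$ be
uniform on $\Sph_{d-1}(1)$ and let $W$ be exponential with mean $1$, with
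$U,Z_1,\ldots,Z_n,W$ independent.

\begin{definition}\label{D:distortion}
For $a\geq0$, the expected $(\mu,s)$-distortion of the random quantiser
$\{aZ_1,\ldots,aZ_n\}$ and its extreme-value approximation are
\begin{align*}
D_{\mu,s}(\PP_a^{[n]})&=\Ex\Big\{\min_{i\leq n}\|U-aZ_i\|^s\Big\}\,,\\
\widehat D_{\mu,s}(\PP_a^{[n]})
 &=\Ex\Big\{\big[(r-a)^2+4\,a\,r\,\kappa_{n,d}\,W^{1/\delta}\big]^{s/2}\Big\}\,,
\end{align*}
where $\kappa_{n,d}$ solves $I_{\kappa_{n,d}}(\delta,\delta)=1/n$. We denote by
$a^*$ and $\ha$, respectively, any minimisers of these functions over $a\geq0$.
\end{definition}

Since $W^{1/\delta}$ has the Weibull c.d.f.\ $1-\exp(-t^\delta)$, the second
formula is exactly that of \cite[Def.~4.1]{PZa}.

\subsection{A common form for $D_{\mu,s}$ and $\widehat D_{\mu,s}$}

Write $U=rV$ with $\|V\|=1$ and put $\zeta_i=(1-V^\top Z_i)/2$, so that
$\|U-aZ_i\|^2=(r-a)^2+4ar\zeta_i$. The projection of $Z_i$ on a fixed unit
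vector has density proportional to $(1-z^2)^{(d-3)/2}$ on $[-1,1]$ (see, e.g.,
\cite{FangKN90}). Hence, conditionally on $U$, the $\zeta_i$ are i.i.d.\
Beta$(\delta,\delta)$. Let $\zeta_{n,d}=\min_i\zeta_i$. Both functions of
Definition~\ref{D:distortion} then have the form
\begin{equation}\label{J}
J_d(a)=\Ex\{T_d(a)^{s/2}\}\,,\qquad T_d(a)=(r-a)^2+4\,a\,r\,\eta_d\,,
\end{equation}
with $\eta_d=\zeta_{n,d}$ for $D_{\mu,s}$ and $\eta_d=\kappa_{n,d}W^{1/\delta}$
for $\widehat D_{\mu,s}$. In either case $0\leq\eta_d\leq1+W$, and thus
\begin{equation}\label{bounds}
(r-a)^2\leq T_d(a)\leq(r+a)^2\,(1+W)\,.
\end{equation}
In particular, $J_d$ is finite, continuous, and tends to infinity with $a$, so
that minimisers exist.

\section{Asymptotic behaviour for $n$ growing with $d$}\label{S:asymptotic}

In this section $d\to\infty$ and $n^{1/d}\to\lambda\in[1,\infty]$. We put
\[
\rho=\sqrt{1-1/\lambda^2}\,,\qquad \kappa=(1-\rho)/2\,.
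\]
The three lines of \eqref{regimes} fall under $\lambda=\infty$,
$1<\lambda<\infty$ and $\lambda=1$, and each of them asserts that $\ha\to\rho$.

\subsection{$\kappa_{n,d}$ and $\zeta_{n,d}$ have the same limit}

Recall that if $f\geq0$ is continuous on an interval $[u,v]\subseteq[0,1]$,
$u<v$, with maximum $M>0$, then $(\int_u^v f^p)^{1/p}\to M$ as $p\to\infty$.
Indeed, for $0<m<M$ this quantity lies between $m\,\ell^{1/p}$ and $M$, where
$\ell>0$ is the measure of $\{f>m\}$.

\begin{proposition}\label{P:kappa}
We have $\kappa_{n,d}\to\kappa$, and $\zeta_{n,d}\to\kappa$ in probability.
\end{proposition}

\begin{proof}
The Beta$(\delta,\delta)$ density is proportional to $h^p$, with
$h(x)=2\sqrt{x(1-x)}$ and $p=d-3$. For $0<t<1$, the odds
$\omega_d(t)=I_t(\delta,\delta)/[1-I_t(\delta,\delta)]$ therefore satisfy
\[
\omega_d(t)^{1/p}
=\frac{\big(\int_0^t h^p\big)^{1/p}}{\big(\int_t^1 h^p\big)^{1/p}}
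\ \to\ H(t)=\frac{\max_{[0,t]}h}{\max_{[t,1]}h}
=\begin{cases} h(t) & \mbox{if } t\leq1/2\,,\\
1/h(t) & \mbox{if } t\geq1/2\,.\end{cases}
\]
Thus $[n\,\omega_d(t)]^{1/p}\to\lambda H(t)$. The function $H$ is strictly
increasing on $[0,1)$ and $H(\kappa)=\sqrt{1-\rho^2}=1/\lambda$, so that
\[
n\,\omega_d(t)\to0\ \mbox{ for } 0<t<\kappa\,,\qquad
n\,\omega_d(t)\to\infty\ \mbox{ for } \kappa<t<1\,.
\]
The first claim follows because $\omega_d$ is increasing and
$n\,\omega_d(\kappa_{n,d})=n/(n-1)\in[1,2]$. The second follows because
$\Pr\{\zeta_{n,d}>t\}=[1+\omega_d(t)]^{-n}$ lies between
$\exp[-n\,\omega_d(t)]$ and $1/[1+n\,\omega_d(t)]$.
\end{proof}

\subsection{$\mu$ concentrates near the unit sphere}

We require only that
\begin{equation}\label{moment}
\Ex\{|r-1|^s\}\to0\,,\quad d\to\infty\,.
\end{equation}
This is weaker than \eqref{concentration}, which gives
$\Ex\{|r-1|^s\}\leq2s\int_0^\infty\epsilon^{s-1}\exp(-cd\epsilon^2)\,\dd\epsilon
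=O(d^{-s/2})$. The following theorem therefore contains \eqref{regimes}.

\begin{theorem}\label{T:main}
Let $s>0$, let the measures $\mu=\mu_d$, spherically symmetric or not, satisfy
\eqref{moment}, and let $n^{1/d}\to\lambda\in[1,\infty]$. Then $\ha$ and $a^*$
both tend to $\rho=\sqrt{1-1/\lambda^2}$, and the minima over $a$ of
$\widehat D_{\mu,s}(\PP_a^{[n]})$ and $D_{\mu,s}(\PP_a^{[n]})$ both tend to
$1/\lambda^s$.
\end{theorem}

\begin{proof}
For either choice of $\eta_d$ in \eqref{J}, we have $(r,\eta_d)\to(1,\kappa)$ in
probability, by \eqref{moment}, Proposition~\ref{P:kappa} and
$W^{1/\delta}\to1$. Hence, whenever $a_d\to a\in[0,\infty]$,
\begin{equation}\label{limit}
T_d(a_d)\ \to\ (1-a)^2+4\,a\,\kappa=(a-\rho)^2+1/\lambda^2
\quad\mbox{in probability;}
\end{equation}
for $a=\infty$ the limit is $\infty$, by the lower bound in \eqref{bounds}.

The upper bound in \eqref{bounds} gives
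$T_d(\rho)^{s/2}\leq3^s(1+|r-1|^s)(1+W)^{s/2}$. The right-hand side is a fixed
integrable variable plus a non-negative one whose mean tends to zero. So the
$T_d(\rho)^{s/2}$ are uniformly integrable, and \eqref{limit} yields
$J_d(\rho)\to1/\lambda^s$.

Now let $a_d$ minimise $J_d$, and take any subsequence along which $a_d$ has a
limit $a\in[0,\infty]$. Along it, \eqref{limit} and Fatou's lemma give
\[
\big[(a-\rho)^2+1/\lambda^2\big]^{s/2}\leq\liminf J_d(a_d)
\leq\limsup J_d(a_d)\leq\lim J_d(\rho)=1/\lambda^s\,.
\]
This forces $a=\rho$. As $[0,\infty]$ is compact, the whole sequence $a_d$ tends
to $\rho$, and the same inequalities give $J_d(a_d)\to1/\lambda^s$.
\end{proof}

\begin{remark}
No proof of \eqref{regimes} can bypass the limit of $\kappa_{n,d}$. For $s=2$
and $r\equiv1$, minimising the quadratic \eqref{J} gives
$\ha=1-2\kappa_{n,d}\,\Gamma(1+1/\delta)$, as in {\rm\cite[Cor.~4.1]{PZa}}, so
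that $\ha\to\rho$ is then equivalent to $\kappa_{n,d}\to\kappa$. The variable
$\zeta_{n,d}$, on the other hand, is needed only for the statements on the exact
distortion. \fin
\end{remark}

\begin{remark}
The proofs hold along any subsequence of dimensions, and from any sequence of
values of $n^{1/d}$ one can extract a subsequence converging in $[1,\infty]$.
Under \eqref{moment}, the three regimes are therefore summarised by
\[
\sup_{n\geq2}\Big|\,\ha-\sqrt{1-n^{-2/d}}\,\Big|\to0\,,\quad d\to\infty\,,
\]
and the same holds for $a^*$. If $\|U\|$ concentrates around $A>0$ instead of
$1$, the theorem applied to $U/A$ gives the limiting radius $A\rho$. \fin
\end{remark}

\section{Conclusions}\label{S:conclusion}

The three regimes come from the single equation $H(\kappa)=1/\lambda$. Once
$\kappa$ is known, the squared distance from $U$ to the quantiser has the
deterministic limit $(a-\rho)^2+1/\lambda^2$. This explains why the limiting
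radius does not depend on $s$, and why the extreme-value approximation predicts
it correctly. The argument gives limits only. It does not reproduce the explicit
bounds on $\kappa_{n,d}$ for finite $d$ that are derived along the way in
\cite{PZa}, and it shows that \eqref{regimes} does not need them.

\end{document}
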